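# DIRECT SOLUTION OR ORDER AT MOST 2ⁿ: THE LOCAL ORDER OF LINEAR INFORMATION FOR ANALYTIC PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let S be any analytic solution operator on a connected open subset of a Banach space. Suppose the problem element is known to lie within a small distance ε of a given generic element. We prove that either n adaptively chosen linear functionals leave a worst case error of at least $c\,\varepsilon^{2^n}$, or S can be computed exactly near generic elements from B(n) functionals, where B(n) depends on n alone. A scalar equation attains the exponent. Bounds of this kind were known for zero-finding; we show that they hold whatever the analytic problem.

It follows that there are three types of analytic problem. At generic elements the maximal local order is infinite for large n, or grows exponentially with base at most two, or never exceeds two. Outside the first type, an iteration with n new functionals per step, arbitrary memory and locally uniform error constants has order at most $2^n$.

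# CHAPTER I. CONCEPTS AND RESULTS

## 1. INTRODUCTION

Traub and Woźniakowski [78] set out to determine, for a general solution operator S, whether S can be computed by iteration and what order a given amount of linear information permits. For one-point information without memory they reduced both questions to the indices of the problem. They left the multipoint case, with or without memory, open. They also conjectured that iteration applies essentially only to nonlinear equations (their Conjecture 10.1), and that for nonlinear equations n functionals per step give order below $2^n$ (part of their Conjecture 10.2).

We consider the following questions for analytic S. Our answers are local, deterministic and worst case, and they hold at generic problem elements.

1. Is there a problem, not solvable exactly, whose maximal order grows faster than $2^n$? No; see Theorem 2.1.
2. Can the maximal order be unbounded and yet grow more slowly than exponentially? No; see Theorem 2.2.
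3. What separates problems with a direct algorithm from those which require iteration? See Section 4.
4. Is there a lower bound on the complexity index which does not depend on the problem? See Section 6.

The closest earlier results concern zero-finding. Brent, Winograd and Wolfe [73] bounded the order of iterations with memory which use a function and its derivatives at one new point per step. Kung and Traub [74] conjectured the bound $2^{n-1}$ for n evaluations without memory, and Woźniakowski [76] established it for Hermite information. Colbrook [26] proved their conjecture. His lower bound at a fixed scale allows arbitrary linear functionals, and he also treats evaluations made in groups. Castro Marín [26] treats systems by embedding a scalar equation as one component.

These proofs perturb the problem element by polynomials in the unknown of the equation. A general problem has no such unknown, and its elements need not be functions. Our main task is to extract a substitute from the derivatives of S. We call it a *ladder*. The idea of choosing each answer so that determinants of Wronskian type stay large appears in Colbrook [26], and the scalar case of our lower bound is essentially his. Our theorem does not contain his. Our algorithms know a nearby problem element, which acts as memory and makes $2^n$ the sharp bound, and our error constants are locally uniform.

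The paper is arranged as follows.

**Section 2.** We define the *local diameter* and state the two main results (Theorems 2.1 and 2.2).

**Section 3.** We define the *rank* of a problem. A problem of finite rank is locally a system of equations (Lemma 3.4). A problem whose rank is large compared with n has order at most two (Lemma 3.5).

**Section 4.** We prove that a problem of finite rank has either a direct algorithm of bounded cardinality or a ladder (Theorem 4.1).

**Section 5.** We show that a ladder forces the lower bound (Theorem 5.1), and we deduce the main results.

**Section 6.** We bound the order and the complexity index of iterations with memory (Theorem 6.1).

**Section 7.** We pose three open problems.

## 2. LOCAL DIAMETER AND MAXIMAL ORDER

Let X and Y be Banach spaces over $\mathbb K=\mathbb R$ or $\mathbb C$. Let $\Omega\subset X$ be open and connected, and let

$$(2.1)\quad S:\Omega\to Y$$

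be analytic, that is, locally the sum of a norm convergent power series. A statement holds for *generic* $f_0$ iff there is an analytic function $\Delta\not\equiv0$ on Ω such that the statement holds whenever $\Delta(f_0)\ne0$. Such $f_0$ form a dense open set. We write $J(f_0,\varepsilon)=\{f:\|f-f_0\|\le\varepsilon\}$.

**Definition 2.1**

An information operator $\mathfrak N$ has *schedule* $\mathbf k=(k_1,\dots,k_r)$ iff it works in r rounds and evaluates $k_i\ge1$ linear functionals of f in round i. These functionals may depend in any way on the results of earlier rounds. The *cardinality* is $n=k_1+\dots+k_r$, and we put

$$(2.2)\quad P(\mathbf k)=(k_1+1)\cdots(k_r+1)\le 2^n. \qquad ∎$$

Our lower bounds allow discontinuous functionals. Our algorithms use only continuous ones.

**Definition 2.2**

The *local diameter* is

$$(2.3)\quad d(\mathbf k,f_0,\varepsilon)=\inf_{\mathfrak N}\ \sup\{\|S(f)-S(\tilde f)\|:\ f,\tilde f\in J(f_0,\varepsilon),\ \mathfrak N(f)=\mathfrak N(\tilde f)\},$$

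where $\mathfrak N$ has schedule $\mathbf k$ and may depend on $f_0$ and ε. For $n\ge1$, the *nth maximal order at* $f_0$ is

$$(2.4)\quad p(n,S,f_0)=\limsup_{\varepsilon\to0}\frac{\log d(\mathbf k,f_0,\varepsilon)}{\log\varepsilon},\qquad \mathbf k=(1,\dots,1)\ \ (n\text{ rounds}). \qquad ∎$$

The least worst case error of an algorithm on $J(f_0,\varepsilon)$ lies between d/2 and d.

**Definition 2.3**

The problem S is *direct with cardinality B* iff, for generic $f_0$, some information operator of cardinality at most B determines S(f) exactly on some ball about $f_0$. It is *direct* iff this holds for some B. ∎

**Theorem 2.1**

For every $n\ge1$ there is an integer B(n), depending only on n, such that every analytic problem S has at least one of the following properties.

(i) S is direct with cardinality B(n).

(ii) For generic $f_0$ there is $c>0$ such that, for every schedule $\mathbf k$ of cardinality n and all small ε,

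$$(2.5)\quad d(\mathbf k,f_0,\varepsilon)\ \ge\ c\,\varepsilon^{P(\mathbf k)}\ \ge\ c\,\varepsilon^{2^n}. \qquad ∎$$

Since B(n) does not depend on X, the theorem also has content for finite dimensional problems. Our proof gives no explicit value of B(n).

**Theorem 2.2**

Every analytic problem is of exactly one of three types.

(I) S is direct.

(II) There is an integer $s\ge1$ such that, for every n and generic $f_0$,

$$(2.6)\quad 2^{\lfloor n/(s^2+s)\rfloor}\le p(n,S,f_0)\le 2^n.$$

(III) For every n and generic $f_0$, $p(n,S,f_0)\le2$.

Near a generic element, a problem of type II has the form $S(f)=\psi(y)$, where ψ is analytic and y is a simple zero of s analytic equations in s unknowns which depend affinely on f. ∎

In (II) and (III) the generic set may depend on n. Both theorems are proved at the end of Section 5.

**Example 2.1** Scalar Equations

Let X consist of the bounded analytic functions on the unit disc. Let Ω be the open ball of radius 1/4 about the function x, and let $\alpha=S(f)$ be the zero of f. Put $x_0=S(f_0)$. In round i take $k_i$ further Hermite data of $f-f_0$ at $x_{i-1}$. Let $x_i$ be the zero of $f_0+H_i$, where $H_i$ is the polynomial interpolating all the data so far. The remainder formula gives

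$$|x_i-\alpha|=O\Big(\varepsilon\prod_{j\le i}|x_{j-1}-\alpha|^{k_j}\Big).$$

Thus $|x_i-\alpha|=O(\varepsilon^{P_i})$, where $P_0=1$ and $P_i=1+\sum_{j\le i}k_jP_{j-1}=(k_i+1)P_{i-1}$. Example 4.1 and Theorem 5.1 show that this problem is not direct. Hence the exponent in (2.5) is sharp for every schedule. ∎

**Example 2.2** Exceptional Elements

Let $2\le m_1<m_2<\cdots$ be integers, and let $S(f)=\sum_j f_j^{m_j}$ on the open unit ball of $\ell^\infty$. By Lemma 3.5 this problem is of type III. Nevertheless $p(n,S,0)\ge m_{n+1}$, which may grow arbitrarily fast. So the restriction to generic elements is necessary. ∎

# CHAPTER II. STRUCTURE OF ANALYTIC PROBLEMS

## 3. RANK OF THE PROBLEM S

The analytic functions $\Omega\to\mathbb K$ form an integral domain. Let F be its field of fractions. A *form* is an analytic map $\Omega\to X^*$ divided by a nonzero analytic function. A *vector field* is defined likewise with X in place of $X^*$. Spans and dimensions of forms are taken over F.

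For a form u and a vector field g we have $u(g)\in F$. We write $u[f]$ for the value of u at f and $\partial_g$ for differentiation along g. Then

$$(3.1)\quad \partial_g\partial_h-\partial_h\partial_g=\partial_{[g,h]},\qquad [g,h]=\partial_gh-\partial_hg.$$

Let U be a finite dimensional space of forms, and let $U^\perp$ be the space of vector fields which U annihilates. A form which vanishes on all constant vectors is zero. Hence U has a *normalized basis* $u_1,\dots,u_k$, meaning that $u_i(e_j)=\delta_{ij}$ for some $e_1,\dots,e_k\in X$. Every $u\in U$ equals $\sum_i u(e_i)u_i$. For $h\in X$,

$$(3.2)\quad \tilde h=h-\sum_i u_i(h)e_i\ \in U^\perp.$$

It follows that a form which vanishes on $U^\perp$ belongs to U. The $u_i$ are analytic near a generic f, and there we write $U[f]\subset X^*$ for the span of their values.

**Definition 3.1**

Let $W_1$ be spanned by the forms $\lambda\circ S'$, $\lambda\in Y^*$. Let W be spanned by these forms and their first derivatives along all vector fields. The *rank* of S is $s=\dim W\le\infty$. ∎

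**Definition 3.2**

Let U and U′ be finite dimensional spaces of forms. Then U′ is *constant along* U iff $\partial_gU'\subset U'$ for all $g\in U^\perp$. A *ruling* is a space which is constant along itself. A *tower* is a chain $0=Q_0\subset Q_1\subset\dots\subset Q_r$ in which each $Q_{j+1}$ is constant along $Q_j$. ∎

Every member of a tower is a ruling. The next two lemmas are a version of the classical fact that a gradient map of constant rank has affine fibres; see Hartman and Nirenberg [59].

**Lemma 3.1**

Let U be a ruling and let U′ be constant along U. Suppose their normalized bases are analytic on an open ball $J\subset\Omega$. Let $f,f+h\in J$, where $U[f]$ annihilates h. Then both bases are constant on the segment from f to f+h. If $W_1\subset U$, so is S. ∎

**Proof**

Let u belong to either basis. Then $\partial_{\tilde h}u$ lies in the same space as u and vanishes on the normalizing vectors, so it is zero. Thus both bases are constant on the integral curve of $\tilde h$ through f. On this curve $u_i(h)=0$, so $\tilde h=h$ and the curve is $f+\tau h$. Analyticity in τ extends the conclusion to $0\le\tau\le1$.

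If $W_1\subset U$, then $\lambda S'=\sum_i(\lambda S'e_i)u_i$ on J for every λ. Hence $S'h=0$ on the segment. ∎

**Lemma 3.2**

If $s<\infty$, then W is a ruling. ∎

**Proof**

Let $u=\lambda\circ S'$ and $g\in W^\perp$. Symmetry of S″ gives $(\partial_gu)(h)=(\partial_hu)(g)=0$ for every h. So $\partial_gu=0$, and (3.1) gives $\partial_g\partial_hu=\partial_{[g,h]}u\in W$. ∎

**Lemma 3.3**

If a tower ends in $Q_r\supset W_1$, then S is direct with cardinality $\dim Q_r$, and r rounds suffice. ∎

**Proof**

Take a ball J on which normalized bases of all the $Q_j$ are analytic. Suppose that after j rounds we know the set $A_j=J\cap(f+Q_j[f]^\perp)$; initially $A_0=J$. By Lemma 3.1, $Q_{j+1}$ is constant on $A_j$, so we know $Q_{j+1}[f]$. Evaluate functionals which complete a basis of $Q_j[f]$ to a basis of $Q_{j+1}[f]$. This determines $A_{j+1}$. Finally, S is constant on $A_r$. ∎

**Lemma 3.4**

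If $1\le s<\infty$, then for generic $f_0$ the representation in Theorem 2.2 and the left inequality in (2.6) hold. ∎

**Proof**

Let $w_1,\dots,w_s$ be a basis of W, normalized by $e_1,\dots,e_s$ and analytic near $f_0$. For small $y\in\mathbb K^s$ put

$$(3.3)\quad \phi(y)=f_0+\sum_i y_ie_i,\qquad \Phi_f(y)=\big(w_i[\phi(y)](f-\phi(y))\big)_{i=1}^s.$$

Then $\Phi_{f_0}(y)=-y$. For f near $f_0$ the system $\Phi_f(y)=0$ therefore has a simple zero $y(f)=O(\|f-f_0\|)$. Lemmas 3.1 and 3.2 give $S(f)=S(\phi(y(f)))$.

Both $\Phi_f(y)$ and its Jacobian are affine in f, so a Newton step needs $s^2+s$ functionals. From $y=0$, j steps give error $O(\varepsilon^{2^j})$ uniformly on $J(f_0,\varepsilon)$. ∎

**Lemma 3.5**

Let $n(2n+1)<s\le\infty$. For generic $f_0$ there is $c>0$ such that $d(\mathbf k,f_0,\varepsilon)\ge c\varepsilon^2$ for small ε and all schedules of cardinality n. ∎

**Proof**

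If $\dim W_1>n$, there is an (n+1)-dimensional subspace $E\subset X$ on which $S'(f_0)$ is injective for generic $f_0$.

Otherwise $W_1$ has a basis of at most n forms $\lambda\circ S'$. The derivatives of one of them, say u, span a space of dimension greater than 2n. Hence $\det((\partial_{g_a}u)(e_b))\ne0$ for some 2n+1 vector fields $g_a$ and constant vectors $e_b$. By symmetry the forms $\partial_{e_b}u$ are independent, so the $g_a$ can also be taken constant. Let E be spanned by these vectors. For generic $f_0$ the bilinear form $\lambda S''(f_0)$ has rank greater than 2n on E. It therefore vanishes on no subspace of E of codimension at most n.

In either case, compactness of the Grassmannian gives $c_0>0$ such that every subspace of E of codimension at most n contains a unit vector h with

$$\|S'(f_0)h\|+\|S''(f_0)(h,h)\|\ge c_0.$$

Take h in the common kernel of the functionals which $\mathfrak N$ applies to $f_0$. Then $f_0$ and $f_0\pm\varepsilon h$ have the same information. The first and second central differences of S at these points are $2\varepsilon S'(f_0)h+O(\varepsilon^3)$ and $\varepsilon^2S''(f_0)(h,h)+O(\varepsilon^3)$. The bound follows. ∎

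## 4. WHEN IS A PROBLEM NOT DIRECT?

**Definition 4.1**

A *ladder of height n* for S at $f_0$ consists of the following data.

- A finite dimensional subspace $E\subset X$ and integers $1\le K_0\le\dots\le K_n$.
- A strictly increasing map $i\mapsto i^+$, defined for $1\le i\le K_{n-1}$, such that $i^+>i$ and such that $i\le K_j$, $j<n$, implies $i^+\le K_{j+1}$.
- Complex valued $\mathbb K$-linear functionals $b_1,\dots,b_{K_n}$ on E, which depend analytically on $f\in f_0+E$ near $f_0$ and are independent over $\mathbb C$ at $f_0$.

We require two conditions. First, for $i\le K_{n-1}$ and $g\in E$,

$$(4.1)\quad \partial_gb_i=\omega_i(g)\,b_{i^+}+\sum_{l<i^+}\gamma_{il}(g)\,b_l,$$

with coefficients analytic in f and linear in g. Second, for some $\lambda\in Y^*$, the functional $\omega_0=\lambda\circ S'|_E$ and each $\omega_i$ can be written as

$$(4.2)\quad \sum_{l\le l_0}c_l\,b_l,\qquad l_0\le K_0,\quad c_l\text{ analytic},\quad c_{l_0}(f_0)\ne0.$$

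Here $l_0$ and the $c_l$ may depend on i. ∎

**Example 4.1**

In Example 2.1 let E be the polynomials of degree at most n, and let $b_i(g)=g^{(i-1)}(\alpha)$. Then $\partial_gb_i=\omega(g)b_{i+1}$ with $\omega=S'=-b_1/f'(\alpha)$. This is a ladder at every $f_0$, with $K_j=j+1$. ∎

To build ladders in general we use the graded module of symbols, as in the theory of linear differential systems. Two algebraic lemmas are needed. Let T be a finite dimensional vector space and let $R=\mathrm{Sym}(T)$ be its polynomial ring. The *socle* of a graded R-module is the set of elements annihilated by T.

**Lemma 4.1**

Let the ground field be algebraically closed. Let $H=\bigoplus H_j$ be a nonzero finitely generated graded R-module with zero socle, and let D be an integer. Then $\bigoplus_{j\le D}H_j$ has a homogeneous basis $\beta_1,\beta_2,\dots$ of nondecreasing degree with the following property. To each $\beta_i$ of degree less than D there correspond an index $i^+$ and a nonzero $\chi_i\in T^*$ such that $i\mapsto i^+$ is strictly increasing, $\deg\beta_{i^+}=\deg\beta_i+1$, and

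$$(4.3)\quad \xi\beta_i\in\chi_i(\xi)\beta_{i^+}+\mathrm{span}\{\beta_l:l<i^+\},\qquad \xi\in T. \qquad ∎$$

**Proof**

None of the finitely many associated primes of H contains T. So some $\xi_0\in T$ acts injectively on H. Put $\hat H=H/(\xi_0-1)H$. For $x\ne0$, the element $(\xi_0-1)x$ has at least two nonzero homogeneous components. Hence each $H_j$ embeds in $\hat H$, and the images increase with j.

The submodules $\mathfrak m^a\hat H$, for maximal ideals $\mathfrak m$ and $a\ge1$, have finite codimension. By Krull's intersection theorem their intersection is zero. Since $H_D$ is finite dimensional, it embeds in a finite dimensional quotient module V of $\hat H$. We regard each $H_j$, $j\le D$, as a subspace of V.

The elements of T act on V as commuting operators, so they preserve a complete flag $0=V_0\subset V_1\subset\cdots$. On $V_a/V_{a-1}$ they act by a linear function $\chi^a$ with $\chi^a(\xi_0)=1$.

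Whenever $j\le D$ and $H_j\cap V_a\ne H_j\cap V_{a-1}$, choose $\beta_{j,a}$ in the first space but not in the second. For fixed j these vectors form a basis of $H_j$. Order the pairs (j,a) lexicographically. If (j,a) occurs and $j<D$, then so does $(j,a)^+=(j+1,a)$. Modulo $H_{j+1}\cap V_{a-1}$, the vector $\xi\beta_{j,a}$ is a fixed nonzero multiple of $\chi^a(\xi)\beta_{j+1,a}$. This is (4.3). ∎

The second lemma makes B(n) independent of the problem. It uses the following theorem of Hermann [1926]; see also Seidenberg [74]. The solutions of a homogeneous linear system over a polynomial ring over a field are generated by solutions of bounded degree. The bound depends only on the number of variables, the size of the system and the degrees of its coefficients.

**Lemma 4.2**

For all s and n there is an integer $m_0=m_0(s,n)$ with the following property, over any field. Let $\dim T\le s$, and let G be a graded R-module generated by at most s elements of degree zero. Then there are an integer $0\le m\le m_0$ and a finitely generated graded module $\tilde G$ which coincides with G in degrees at most m+n and has zero socle in degrees at least m. ∎

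**Proof**

Write $G=R^a/I$ with $a\le s$. Let $I^\delta$ be generated by the elements of I of degree at most δ. The condition $Tx\subset I^\delta$ is a linear system in x and in the coefficients which express its multiples by the variables through generators of $I^\delta$. The size and degrees of this system are bounded in terms of s and δ. By Hermann's theorem the socle of $R^a/I^\delta$ is generated, and hence spanned, by elements of degree less than some $m(\delta)$ depending only on s and δ.

It therefore suffices to find δ, bounded in terms of s and n, such that

$$(4.4)\quad I_j=T\,I_{j-1}\qquad\text{for }\delta<j\le m(\delta)+n.$$

We may then take $\tilde G=R^a/I^\delta$ and $m=m(\delta)$. A dimension count shows that (4.4) holds for I if it holds for the module of leading monomials of I in a fixed monomial order.

Suppose there is no bound. Then, for some fixed a and dim T, there is a sequence of monomial submodules whose νth member violates (4.4) for all $\delta\le\nu$. Each degree contains finitely many monomials, so a subsequence stabilizes degree by degree. Its limit is a monomial submodule which needs generators of arbitrarily high degree. This contradicts Hilbert's basis theorem. ∎

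**Theorem 4.1**

Let S have rank $s<\infty$, and let $n\ge1$. Then either S has a ladder of height n at generic $f_0$, or there is a tower of at most s steps ending in a space $Q\supset W_1$ with

$$(4.5)\quad \dim Q\le s^2\binom{s+m_0(s,n)}{s}. \qquad ∎$$

**Proof**

We build a tower, starting from Q = 0. If its last member Q contains $W_1$, we stop. Otherwise we shall either extend the tower or find a ladder.

*Step 1. The module of symbols.* For $q\in Q$ and $g,h\in Q^\perp$ we have $q(\partial_gh)=-(\partial_gq)(h)=0$. So $Q^\perp$ is closed under brackets. Put

$$M_{-1}=Q,\qquad M_0=Q+W,\qquad M_{j+1}=M_j+\mathrm{span}\{\partial_gu:u\in M_j,\ g\in Q^\perp\}\quad(j\ge0).$$

For $g\in Q^\perp$, differentiation induces maps $\sigma(g):M_j/M_{j-1}\to M_{j+1}/M_j$. They are F-linear by the Leibniz rule, they depend F-linearly on g, and they commute by (3.1). The same is true for any increasing chain in which $\partial_g$ maps each member into the next.

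Let $G=\bigoplus_{j\ge0}M_j/M_{j-1}$. The maps σ(g) generate G from $G_0$. If $g\in M_0^\perp$, then σ(g) annihilates $G_0$ by Lemma 3.2, and hence annihilates G. Thus G is a module over $\mathrm{Sym}(T)$, where

$$T=Q^\perp/M_0^\perp,\qquad T^*=M_0/Q,\qquad \dim T=\dim G_0\le s.$$

In particular every $M_j$ is finite dimensional. Take m and $\tilde G$ from Lemma 4.2.

*Step 2. Extending the tower.* Put $N_j=M_j$ for $j\ge m$, and define downwards

$$(4.6)\quad N_{j-1}=\{u\in N_j:\ \partial_gu\in N_j\text{ for all }g\in Q^\perp\},\qquad j\le m.$$

These are F-spaces containing Q. Since $n\ge1$, G has zero socle in degree m, and so $N_{m-1}=M_{m-1}$.

As $j\to-\infty$ the chain stabilizes at a space Q′ which is constant along Q. Also

$$\dim Q'/Q\le\dim M_m/Q\le s\binom{s+m_0}{s}.$$

If $Q'\cap W\ne Q\cap W$, we append Q′ to the tower and begin again. This can happen at most s times, which accounts for (4.5). It remains to construct a ladder when

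$$(4.7)\quad Q'\cap W=Q\cap W,\qquad W_1\not\subset Q.$$

*Step 3. The algebraic ladder.* Put $H_j=N_j/N_{j-1}$ for $j\le m$ and $H_j=\tilde G_j$ for $j\ge m$. The definitions agree at j = m. Let $g\in Q^\perp$ act by σ(g) in degrees below m and through $\tilde G$ in the other degrees. In all degrees below m+n this is the action induced by $\partial_g$ on the chain $N_j$.

These maps commute. By (4.6) and Lemma 4.2, no nonzero element is annihilated by all of them.

Let $g\in M_0^\perp$. It acts as zero in degrees at least m. If it acts as zero on $H_{j+1}$ and $x\in H_j$, then $\sigma(h)\sigma(g)x=\sigma(g)\sigma(h)x=0$ for all h, whence $\sigma(g)x=0$. By downward induction g acts as zero in every degree. So H is a finitely generated graded $\mathrm{Sym}(T)$-module with zero socle. It is nonzero by (4.7).

These properties survive extension of the ground field. Apply Lemma 4.1 over the algebraic closure of F, with D = m+n. All the resulting data lie in a finite extension F′ of F, to which the derivations $\partial_g$ extend uniquely. We now allow coefficients in F′.

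Lift $\beta_i$ to a form $b_i\in N_{\deg\beta_i}$. Lift $\chi_i\in M_0/Q$ to a form $\omega_i\in W$. Choose $\omega_0=\lambda\circ S'\notin Q$. Let $K_j$ be the number of $\beta_i$ of degree at most m+j.

The $b_i$ form a basis of $N_{m+n}$ modulo Q′. By (4.3), relation (4.1) holds modulo Q′ for every $g\in Q^\perp$. Each $\omega_i$, $i\ge0$, lies in $W\subset N_m$ but not in Q, and hence by (4.7) not in Q′. Modulo Q′ it therefore has an expansion (4.2) whose last coefficient is a nonzero element of F′.

*Step 4. Restriction to a subspace.* Write $F'=F(\theta)$. Near a generic $f_0$ the minimal polynomial of θ has analytic coefficients and simple roots. We may thus identify θ with a complex valued analytic function near $f_0$. Differentiating the minimal polynomial shows that this identification respects the derivations.

Let $q_a$ be a normalized basis of Q′. The forms $q_a,b_i$ are independent, so some determinant of their values on constant vectors is a nonzero element of F′. For generic $f_0$ the following finitely many objects are analytic near $f_0$: the forms $q_a,b_i,\omega_i$, the coefficients in (4.2), and the reciprocals of this determinant and of the last coefficients in (4.2).

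Choose a finite dimensional $E\subset Q'[f_0]^\perp$ on which the $b_i[f_0]$ are independent. By Lemma 3.1 the $q_a$ are constant on $f_0+E$ near $f_0$, and so they annihilate E there. For $h\in E$, form the vector field $\tilde h$ of (3.2) with U = Q′. It belongs to $Q^\perp$ and equals h on $f_0+E$ near $f_0$. By Cramer's rule, the coefficients in (4.1) for $g=\tilde h$ are analytic near $f_0$ and linear in h. Restricting to $f_0+E$, and restricting all functionals to E, gives a ladder. ∎

## 5. LOWER BOUND ON THE LOCAL DIAMETER

**Theorem 5.1**

If S has a ladder of height n at $f_0$, then (2.5) holds at $f_0$ for every schedule of cardinality n. ∎

**Proof**

There are finitely many such schedules. Fix one and put $P=P(\mathbf k)$. If (2.5) fails, there are $\varepsilon_\nu\to0$ and operators $\mathfrak N_\nu$ with this schedule for which the supremum in (2.3) is $o(\varepsilon_\nu^P)$. Give E an inner product whose norm dominates that of X.

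*Step 1. Orders of magnitude.* We use the asymptotic numbers of Lightstone and Robinson [75]. Fix a free ultrafilter on the indices ν. Limits and the words "almost all" refer to it.

Consider the complex sequences which satisfy $|z_\nu|\le\varepsilon_\nu^{-C}$ for some C and almost all ν. Identify with zero those which, for every C, satisfy $|z_\nu|\le\varepsilon_\nu^{C}$ for almost all ν. The result is a field $\mathbb L$. The bounded sequences form a valuation ring $\mathcal O$ whose residue map is the limit.

Let v be the valuation, so that $v(z)\ge v(z')$ iff $z/z'$ is bounded. Write $v(\varepsilon)=1$ for $\varepsilon=(\varepsilon_\nu)$. The value group is an ordered group in which every element lies between two integers.

For a nonzero series $u=\sum a_\gamma h^\gamma\in\mathcal O[[h_1,\dots,h_q]]$ put

$$v(u)=\min_\gamma\big(v(a_\gamma)+|\gamma|\big).$$

The minimum is attained, and only finitely often. If $z\in\mathbb L$ and $v(z)=v(u)$, then the residue of $u(\varepsilon h)/z$ is a nonzero complex polynomial $\bar u$. Products of nonzero polynomials are nonzero, so v is a valuation. It extends to the fraction field $\mathbb M$ of $\mathcal O[[h]]$. The definition and the quotient rule give

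$$(5.1)\quad v(\partial u/\partial h_a)\ge v(u)-1,\qquad u\in\mathbb M.$$

For a vector, v denotes the least valuation of a coordinate.

Let $u_\nu$ be scalar or vector functions, analytic and uniformly bounded on a fixed complex ball about zero. Their Taylor coefficients define a series u over $\mathcal O$. If $u\ne0$ and $v(z)=v(u)$, then

$$(5.2)\quad u_\nu(\varepsilon_\nu h)/z_\nu\to\bar u(h)\quad\text{locally uniformly in }h.$$

Indeed, the terms of degree at least D contribute $O(\varepsilon_\nu^D)$ to the numerator, and we may take $D>v(z)$.

Finally, let $x_1,\dots,x_i$ be vectors over $\mathbb M$, the first i−1 of them independent. Then

$$(5.3)\quad \max_{c_l\in\mathbb M}v\Big(x_i-\sum_{l<i}c_lx_l\Big)=v(x_1\wedge\dots\wedge x_i)-v(x_1\wedge\dots\wedge x_{i-1}).$$

To see this, eliminate with pivots of least valuation. This gives a change of coordinates, invertible over the valuation ring, which takes the span of $x_1,\dots,x_{i-1}$ to a coordinate subspace. Both sides then equal the least valuation among the remaining coordinates of $x_i$.

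*Step 2. The induction hypothesis.* Suppose some rounds have been completed. Let t be their total cardinality and let Π be the product of their factors $k_i+1$. We maintain elements $f_\nu\in f_0+E$ and subspaces $Z_\nu\subset E$ of codimension t such that

- $\|f_\nu-f_0\|\le t\,\varepsilon_\nu/(n+1)$;
- all elements of $(f_\nu+Z_\nu)\cap J(f_0,\varepsilon_\nu)$ give the same results in the completed rounds of $\mathfrak N_\nu$.

There is room for this, since $i^+>i$ implies $\dim E\ge K_n>n$.

Choose orthonormal bases $e_1,\dots,e_q$ of the $Z_\nu$, suppressing the index ν. Evaluate the functionals of the ladder at the point $f_\nu+\sum h_ae_a$, and record their values on $e_1,\dots,e_q$. In this way $b_i$ and $\omega_i$ become vectors in $\mathbb M^q$. Define

$$(5.4)\quad \mu(i)=\max_{c_l\in\mathbb M}v\Big(b_i-\sum_{l<i}c_lb_l\Big).$$

The choice of orthonormal bases does not affect μ(i), because unitary matrices are invertible over $\mathcal O$. Our induction hypothesis is

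$$(5.5)\quad \mu(i)\le\Pi-1\qquad\text{for }i\le K_{n-t}.$$

Initially $f_\nu=f_0$, $Z_\nu=E$ and Π = 1. The $b_i$ are independent at $f_0$, so (5.3) gives μ(i) = 0.

The last coefficient in (4.2) has valuation zero. Hence (5.5) implies

$$(5.6)\quad v(\omega_i)\le\Pi-1\qquad\text{for }0\le i\le K_{n-1}.$$

*Step 3. The effect of one functional.* Let the next round have k functionals. They are determined by the earlier results, so they do not depend on h. Choose the orthonormal basis so that the first j of them vanish on $e_{j+1},\dots,e_q$, for each $j\le k$.

Let $b_i^j$ be the vector $b_i$ with its first j coordinates deleted. It is still a function of all q variables h. Define $\mu^j(i)$ by (5.4) for these vectors, so that $\mu^0=\mu$. We claim that

$$(5.7)\quad \mu^j(i)\le\mu^{j-1}(i^+)+\Pi,\qquad 1\le j\le k,\quad i\le K_{n-1}.$$

By (5.6) there is an index a with $v(\omega_i(e_a))\le\Pi-1$. Put $\partial=\partial/\partial h_a$. Take any $c_l\in\mathbb M$ and write

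$$w=b_i^{j-1}-\sum_{l<i}c_lb_l^{j-1}=(w_1,\rho),\qquad\text{where }\rho=b_i^j-\sum_{l<i}c_lb_l^j.$$

Put $\kappa=\partial w_1/w_1$ if $w_1\ne0$, and κ = 0 otherwise. Let $\tilde w=\partial w-\kappa w$. Its first coordinate is zero, and $v(\kappa)\ge-1$ by (5.1). Therefore

$$v(\tilde w)\ge v(\rho)-1.$$

Now apply (4.1). Since $i<i^+$, and $l^+<i^+$ for $l<i$, the vector $\tilde w$ equals $\omega_i(e_a)\,b_{i^+}^{j-1}$ plus a combination of the $b_l^{j-1}$ with $l<i^+$. Therefore

$$v(\tilde w)\le\Pi-1+\mu^{j-1}(i^+).$$

The two inequalities prove (5.7). Using it k times, together with (5.5), we obtain

$$(5.8)\quad \mu^k(i)\le(k+1)\Pi-1\qquad\text{for }i\le K_{n-t-k}.$$

*Step 4. The answers.* By (5.3) and (5.8), the products $u_i=b_1^k\wedge\dots\wedge b_i^k$ are nonzero for $i\le K_{n-t-k}$. Choose $\tau\in\mathbb K^k$, with $\|\tau\|\le1/(n+1)$, such that none of the finitely many polynomials $\bar u_i(\tau,h_{k+1},\dots,h_q)$ vanishes identically.

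Replace $f_\nu$ by $f_\nu+\varepsilon_\nu\sum_{a\le k}\tau_ae_a$, and replace $Z_\nu$ by the span of $e_{k+1},\dots,e_q$. The new affine space lies in the old one, and the functionals of this round are constant on it.

The new exterior products arise from the functions defining $u_i$ by substituting $\varepsilon_\nu\tau$ for $(h_1,\dots,h_k)$. By (5.2) and the choice of τ, their valuations are unchanged. By (5.3), the new μ(i) equals $\mu^k(i)$. So (5.8) is the induction hypothesis after this round.

*Step 5. Conclusion.* After the last round t = n and Π = P. Put

$$u_\nu(h)=\lambda S\Big(f_\nu+\sum_a h_ae_a\Big)-\lambda S(f_\nu).$$

The gradient of u is $\omega_0$. By (5.6) and (5.1), $u\ne0$ and $v(u)\le P$. Choose $\tau\in\mathbb K^q$ with $\|\tau\|\le1/(n+1)$ and $\bar u(\tau)\ne0$. By (5.2) there is $c>0$ such that $|u_\nu(\varepsilon_\nu\tau)|\ge c\,\varepsilon_\nu^P$ for almost all ν.

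But $f_\nu$ and $f_\nu+\varepsilon_\nu\sum\tau_ae_a$ lie in $J(f_0,\varepsilon_\nu)$ and have the same information. This contradicts the choice of $\mathfrak N_\nu$. ∎

**Proof of Theorem 2.1**

Let B(n) be the largest value of the right side of (4.5) for $s\le n(2n+1)$. If the rank of S exceeds n(2n+1), then (ii) follows from Lemma 3.5, since $P(\mathbf k)\ge2$. Otherwise apply Theorem 4.1. A tower gives (i) by Lemma 3.3, and a ladder gives (ii) by Theorem 5.1. ∎

**Proof of Theorem 2.2**

If $s=\infty$, Lemma 3.5 gives (III). If $s<\infty$ and S is not direct, then $s\ge1$, and Lemma 3.4 and Theorem 2.1 give (II) and the representation. The types exclude one another because finitely many generic sets always intersect and, for large n, the three statements about $p(n,S,f_0)$ are incompatible. ∎

**Remark 5.1**

The proofs characterize the types. Type III means infinite rank. A direct problem cannot have ladders of every height at generic elements, so type I means that some tower contains $W_1$. In particular, a direct problem of rank s can be solved near generic elements in at most s rounds. ∎

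# CHAPTER III. CONSEQUENCES AND COMMENTS

## 6. ITERATIONS WITH MEMORY AND THE COMPLEXITY INDEX

Let φ be an iteration, stationary or not, which evaluates new information with schedule $\mathbf k$ and cardinality n at each step. The functionals and the next iterate may depend on everything computed earlier. This covers the four classes of one-point and multipoint information, with or without memory, in Traub and Woźniakowski [78, Section 10].

**Definition 6.1**

The iteration φ has *uniform order* $p>1$ on a nonempty open set $\Omega'\subset\Omega$ iff for each $f_0\in\Omega'$ there are $\kappa>0$ and $n_0$ with the following property. For small ε, φ can be started from data depending only on $f_0$, ε and $n_0$ linear functionals of f, so that for each fixed j its jth iterate satisfies

$$(6.1)\quad \sup_{f\in J(f_0,\varepsilon)}\|x_j-S(f)\|=O(\varepsilon^{\kappa p^j}),\qquad\varepsilon\to0. \qquad ∎$$

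The usual error estimate implies (6.1) when its constants are locally uniform. Suppose the errors satisfy $e_j\le c\,e_{j-1}^{p_0}\cdots e_{j-r-1}^{p_r}$, where c and the radius of convergence can be chosen locally independent of f. Start within O(ε) of $S(f_0)$. Induction gives (6.1) with $\kappa=p^{-r}$, where p is the positive root of $p^{r+1}=p_0p^r+\dots+p_r$.

**Theorem 6.1**

Let S be analytic and not direct, and let φ have uniform order $p>1$. Then S is of type II and

$$(6.2)\quad p\le P(\mathbf k)\le2^n.$$

If each step has only one round, then $p\le n+1$. If each functional costs $c_1$, the complexity index $z(\varphi)=(\text{cost per step})/\log_2p$ is at least $c_1$. ∎

**Proof**

By Baire's theorem, Ω′ contains an element $f_0$ which is generic for every cardinality. The exponents in (6.1) are unbounded, so S is not of type III. Apply Theorem 2.1(ii) to the starting data together with j steps. This gives $\kappa p^j\le2^{n_0}P(\mathbf k)^j$. Letting $j\to\infty$ proves (6.2). Finally, $z(\varphi)\ge nc_1/\log_2p\ge c_1$. ∎

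Example 2.1, with its schedule repeated, attains $p=P(\mathbf k)$. Thus no analytic problem which requires iteration admits a higher uniform order than the scalar equation.

Combined with Theorem 2.2, Theorem 6.1 also gives a local form of Conjecture 10.1 of Traub and Woźniakowski [78]. An analytic problem which is not direct, and which admits an iteration of uniform order greater than one, is a finite system of nonlinear equations near generic elements.

## 7. OPEN PROBLEMS

1. How small can B(n) be? We know no example which rules out B(n) = n. That value would mean that if n functionals give order greater than $2^n$ at generic elements, then n functionals solve the problem exactly there.

2. For type II and $f_0$ generic for every n, the number $\limsup_n p(n,S,f_0)^{1/n}$ lies in (1,2]. Which values occur? Is the value 2 reached only by problems made of one scalar equation and direct steps?

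3. Colbrook [26] obtains the sharper bound $2^{n-1}$ for zero-finding without memory. Does it hold for every problem of type II?
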